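# On the Stability of Edge Varying Graph Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—A graph neural network (GNN) is dependable only if a small change in the graph causes a small change in its output. Gao, Prorok and Isufi established this property for EdgeNets, a framework that contains many GNN architectures. Their proof linearizes the filters and tracks the result through repeated changes of eigenbasis. We give a short proof that avoids this computation. Evaluated at a single well-chosen frequency, their hypothesis becomes a weighted $\ell^1$ bound on the eigenvalues of the parameter matrices, and stability follows from the triangle inequality. The resulting filter bound has a smaller constant, needs no second-order remainder in the eigenvector misalignment, and is explicit for perturbations of every size. The factor theorem gives an equally short treatment of the subclasses and of the graph-specific hypothesis. We also repair a step in the original passage from filters to networks.

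**Index Terms**—Graph neural networks, edge varying graph filters, stability, relative perturbations

## I. Introduction

Graph neural networks (GNNs) are usually trained on one graph and then run on a slightly different one, because links fail, agents move, or the graph was estimated from data. Stability theorems bound the effect of this mismatch. A transparent proof of such a theorem also shows which property of the architecture is responsible for the guarantee.

One line of work derives stability from the frequency response of the filters. The work in [3] showed that integral Lipschitz graph convolutions are stable to relative perturbations, a result recently applied to generative models in [8]. Node varying filters were treated in [4], while [5] used a multivariate response and its Lipschitz gradient to handle random link losses. Gao, Prorok and Isufi [1] brought these tools to the edge varying GNNs (EdgeNets) of [2]. Their main result [1, Thms. 3 and 4] states that edge varying filters, and the networks built from them, are stable even when the parameter matrices and the graph have different eigenvectors.

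A second line of work estimates the filter coefficients directly. The work in [6, Lemma 3] bounded the difference of two matrix powers. From this, [7, Prop. 1] deduced by the triangle inequality that a scalar filter $\sum_k\theta_k\mathbf S^k$ has stability constant $\sum_k k|\theta_k|$ on normalized graphs. This argument is very short, but a bound on a univariate frequency response gives poor control of such a sum.

The only proof of the EdgeNet theorem that we know is that of [1], which belongs to the first line. It expands the perturbed filter to first order, passes back and forth between eigenbases, rescales the frequencies by ratios of expansion coefficients, and splits the resulting triple sum into four parts. This raises two questions:

(i) *Can the EdgeNet theorem be proved as directly as the coefficient bound for scalar filters?*

(ii) *How does the eigenvector misalignment enter when no terms are discarded?*

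We answer both through the following contributions.

1. We show that the multivariate hypothesis of [1] is already a coefficient bound. Each monomial of the response introduces a new variable, so all monomials can be given the same sign (Lemma 2).
2. We deduce the filter theorem by the triangle inequality, in the manner of [7]. For $n$ nodes and misalignment $\delta$, the factor $1+2n\delta$ of [1] improves to $1+(n-1)\delta$, and the remainder $\mathcal O(\delta^2)$ disappears (Theorem 2).
3. We obtain the network theorem, including its subclass cases, from an explicit inequality (Theorem 3). The proof in [1] takes the filters to have norm at most one. We show that this can fail and supply a valid bound.

Section II sets up the model. Section III treats the two subclasses, Section IV treats general EdgeNets, and Section V concludes. The proofs are in the appendices. Appendices B and C contain the whole proof for general EdgeNets and do not use Section III.

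## II. Edge Varying Graph Neural Networks

Let $\mathbf S$ be the real symmetric shift operator of a graph on $n$ nodes, with orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_n$ and eigenvalues $\lambda_1,\dots,\lambda_n$. We write $\|\cdot\|$ for the Euclidean and spectral norms and put $\rho=\|\mathbf S\|$.

### A. Filters and Networks

An edge varying graph filter (EdgeGF) of order $K\ge1$ is the matrix

$$
\mathbf H(\mathbf S)=\sum_{k=0}^K\boldsymbol\Phi^{(k)}\mathbf S^k,
\qquad
\boldsymbol\Phi^{(k)}=\sum_{i=1}^n\phi_i^{(k)}\,\mathbf u_i^{(k)}\mathbf u_i^{(k)\top}.
\tag{1}
$$

As in the analysis of [1], the eigenvectors $\mathbf u_1^{(k)},\dots,\mathbf u_n^{(k)}$ are orthonormal for each $k$. The sparsity of the parameter matrices $\boldsymbol\Phi^{(k)}$ plays no role below. The filter is *eigenvector-sharing* (ES) if $\mathbf u_i^{(k)}=\mathbf u_i$ does not depend on $k$. It is *shift-invariant* (SI) if moreover $\mathbf u_i=\mathbf v_i$.

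An EdgeNet with $L$ layers and a pointwise nonlinearity $\sigma$ computes

$$
\mathbf x_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}\mathbf H_\ell^{fg}(\mathbf S)\,\mathbf x_{\ell-1}^g\Big),
\qquad f=1,\dots,F_\ell,\quad \ell=1,\dots,L.
\tag{2}
$$

Here $F_0=F_L=1$, and $F_\ell=F$ otherwise. The input is $\mathbf x=\mathbf x_0^1$ and the output is $\boldsymbol\Psi(\mathbf x,\mathbf S)=\mathbf x_L^1$.

### B. Perturbation and Misalignment

**Definition 1** (Relative perturbation [3]). *A relative perturbation of size $\epsilon$ is a matrix*

$$
\widetilde{\mathbf S}=\mathbf S+\mathbf E\mathbf S+\mathbf S\mathbf E,
\qquad \mathbf E=\mathbf E^\top,\quad\|\mathbf E\|\le\epsilon.
\tag{3}
$$

Throughout, $\widetilde{\mathbf S}$ is such a matrix and $\boldsymbol\Delta=\mathbf H(\widetilde{\mathbf S})-\mathbf H(\mathbf S)$.

**Definition 2** (Misalignment [1]). *Let $\mathbf M$ be the $n\times n$ matrix with ones on the diagonal and $\delta\in[0,1]$ elsewhere. An EdgeGF is $\delta$-misaligned if*

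$$
|\mathbf v_j^\top\mathbf u_i^{(k)}|\le M_{ji}\qquad\text{for all }i,j,k.
\tag{4}
$$

For $i=j$ this is automatic, so (4) is Definition 4 of [1], where $\delta$ is written $\varepsilon$. Every row of $\mathbf M$ sums to

$$\mu=1+(n-1)\delta.$$

The stability constants of [1] are

$$
C_{\rm SI}=2\sqrt n\,C_L,\qquad
C_{\rm ES}=2\sqrt n\,(1+n\delta)\,C_L,\qquad
C_{\rm Edge}=2\sqrt n\,(1+2n\delta)\,C_L,
\tag{5}
$$

where $C_L$ is the integral Lipschitz constant defined below. Statements with $\mathcal O(\cdot)$ refer to $\delta,\epsilon\in[0,1]$. The implied constants depend only on $n,K,L,F,C_L,\rho,\|\mathbf x\|$ and the largest $|\phi_i^{(k)}|$.

We use two standard norm estimates. For any matrix $\mathbf X$ and any orthonormal basis $\mathbf z_1,\dots,\mathbf z_n$, comparison with the Frobenius norm gives

$$
\|\mathbf X\|\le\sqrt n\,\max_j\|\mathbf z_j^\top\mathbf X\|.
\tag{6}
$$

If $\mathbf A$ is symmetric with nonnegative entries and all row sums equal to $\alpha$, then

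$$
|\mathbf z_j^\top\mathbf X\mathbf v_l|\le A_{jl}\ \text{ for all }j,l
\quad\Longrightarrow\quad\|\mathbf X\|\le\|\mathbf A\|=\alpha.
\tag{7}
$$

## III. Stability for Subclasses of EdgeNets

The frequency responses of an SI- or ES-EdgeGF are the univariate polynomials $h_i(t)=\sum_k\phi_i^{(k)}t^k$. For a polynomial $p$, write $p[s,t]=(p(s)-p(t))/(s-t)$, with $p[t,t]=p'(t)$.

**Definition 3** (Admissible polynomial). *A polynomial $p$ is $c$-admissible if, for all eigenvalues $s,t$ of $\mathbf S$,*

$$
|p(t)|\le c
\qquad\text{and}\qquad
\Big|\frac{s+t}{2}\,p[s,t]\Big|\le c\,C_L.
$$

For $c=1$ these are the normalization and the integral Lipschitz condition of [1, Thms. 1 and 2], imposed only on the spectrum. The following lemma turns them into stability, one row of the filter at a time.

**Lemma 1.** *Let $\mathbf z_j$, $\mathbf A$ and $\alpha$ be as in (7). Suppose that each polynomial*

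$$p_{jl}(t)=\sum_{k=0}^K\big(\mathbf z_j^\top\boldsymbol\Phi^{(k)}\mathbf v_l\big)t^k$$

*is $A_{jl}$-admissible. Then $\|\mathbf H(\mathbf S)\|\le\alpha$ and $\|\boldsymbol\Delta\|\le2\sqrt n\,\alpha\,C_L\,\epsilon+\mathcal O(\epsilon^2)$.*

**Theorem 1** (Stability of SI- and ES-EdgeGFs). *A $\delta$-misaligned ES-EdgeGF with $1$-admissible responses satisfies*

$$
\|\mathbf H(\mathbf S)\|\le\mu,\qquad
\|\boldsymbol\Delta\|\le2\sqrt n\,\mu\,C_L\,\epsilon+\mathcal O(\epsilon^2).
\tag{8}
$$

*Proof.* See Appendix A for both statements. ∎

Since $\mu\le1+n\delta$, this gives [1, Thm. 2]. The case $\delta=0$ gives [1, Thm. 1].

## IV. Stability for General EdgeNets

### A. The Multivariate Frequency Response

The responses of a general EdgeGF are the functions

$$
h_i(\mathbf a)=\phi_i^{(0)}+\sum_{k=1}^K\phi_i^{(k)}a_1a_2\cdots a_k,
\qquad\mathbf a\in\mathbb R^K.
\tag{9}
$$

The Lipschitz gradient $\nabla_Lh(\mathbf a,\mathbf b)$ is the vector whose $k$th entry is $\partial_kh(a_1,\dots,a_k,b_{k+1},\dots,b_K)$. At $\mathbf a=\mathbf b$ it is the ordinary gradient.

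**Definition 4** (Normalized integral Lipschitz response [1]). *The response $h_i$ is normalized and integral Lipschitz at the pair $(\mathbf a,\mathbf b)$ if*

$$
|h_i(\mathbf a)|\le1
\qquad\text{and}\qquad
\Big|\frac{\mathbf a+\mathbf b}{2}\cdot\nabla_Lh_i(\mathbf a,\mathbf b)\Big|\le C_L.
\tag{10}
$$

Theorems 3 and 4 of [1] assume (10) at every pair, without naming a frequency range. Only constant polynomials are bounded on all of $\mathbb R^K$, so we state exactly where (10) is used. We need it only at $\mathbf a=\mathbf b\in\{-\rho,\rho\}^K$, and we then say that it holds *at the corners*. Proposition 1 covers the graph-specific version of the hypothesis.

**Lemma 2** (Coefficient bound). *If (10) holds at the corners, then*

$$
\sum_{k=0}^K|\phi_i^{(k)}|\,\rho^k\le1
\qquad\text{and}\qquad
\sum_{k=1}^Kk\,|\phi_i^{(k)}|\,\rho^k\le C_L.
\tag{11}
$$

*Proof.* See Appendix B. ∎

Conversely, (11) implies (10) on the whole cube $[-\rho,\rho]^K$, by bounding each monomial. The lemma therefore loses nothing.

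### B. Stability of EdgeGFs

**Theorem 2** (Stability of EdgeGF). *Consider a $\delta$-misaligned EdgeGF whose responses satisfy (10) at the corners. Then, for every $\epsilon\ge0$,*

$$
\|\mathbf H(\mathbf S)\|\le\mu^2,\qquad
\|\boldsymbol\Delta\|\le D_\epsilon:=2\sqrt n\,\mu\,C_L\,\epsilon\,(1+2\epsilon)^{K-1}.
\tag{12}
$$

*In particular, $\|\mathbf H(\widetilde{\mathbf S})\mathbf x-\mathbf H(\mathbf S)\mathbf x\|\le C_{\rm Edge}\|\mathbf x\|\,\epsilon+\mathcal O(\epsilon^2)$ for every signal $\mathbf x$.*

*Proof.* See Appendix B. ∎

The last statement is [1, Thm. 3] without its remainder $\mathcal O(\delta^2)$. By (12), it even holds with $C_{\rm ES}$ in place of $C_{\rm Edge}$.

For a fixed graph, [1, Remark 3] imposes (10) only at certain rescaled eigenvalues, which need not include the corners. That version follows from Lemma 1.

**Proposition 1** (Graph-specific hypothesis). *Consider a $\delta$-misaligned EdgeGF. For each triple $(i,j,l)$, put $w_k=(\mathbf v_j^\top\mathbf u_i^{(k)})(\mathbf v_l^\top\mathbf u_i^{(k)})$. Suppose that there are scaling variables $\boldsymbol\beta\in\mathbb R^K$ with $w_k=\beta_kw_{k-1}$, and that $h_i$ satisfies (10) at $(s\boldsymbol\beta,t\boldsymbol\beta)$ for all eigenvalues $s,t$ of $\mathbf S$. Then*

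$$
\|\mathbf H(\mathbf S)\|\le\mu^2,\qquad
\|\boldsymbol\Delta\|\le C_{\rm Edge}\,\epsilon+\mathcal O(\delta^2\epsilon)+\mathcal O(\epsilon^2).
\tag{13}
$$

*Proof.* See Appendix D. ∎

### C. Stability of EdgeNets

**Assumption 1.** *The nonlinearity is $1$-Lipschitz and $\sigma(0)=0$.*

**Theorem 3** (Stability of EdgeNet). *Consider the EdgeNet (2) under Assumption 1, and let every filter satisfy the hypotheses of Theorem 2. Then, for every $\mathbf x$ and every $\epsilon\ge0$,*

$$
\|\boldsymbol\Psi(\mathbf x,\widetilde{\mathbf S})-\boldsymbol\Psi(\mathbf x,\mathbf S)\|
\le LF^{L-1}(\mu^2+D_\epsilon)^{L-1}D_\epsilon\,\|\mathbf x\|.
\tag{14}
$$

*In particular,*

$$
\|\boldsymbol\Psi(\mathbf x,\widetilde{\mathbf S})-\boldsymbol\Psi(\mathbf x,\mathbf S)\|
\le LF^{L-1}C_{\rm Edge}\|\mathbf x\|\,\epsilon+\mathcal O(\delta^2)+\mathcal O(\epsilon^2).
\tag{15}
$$

*The bound (15) also holds if the filters satisfy the hypotheses of Proposition 1. For ES or SI filters satisfying those of Theorem 1, it holds with $C_{\rm ES}$ or $C_{\rm SI}$, respectively.*

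*Proof.* See Appendix C. ∎

The bound (15), with its subclass cases, is [1, Thm. 4]. Its two remainders absorb any term of order $\delta\epsilon$, so the effect of misalignment is better read from (14).

The proof in [1, App. E] infers $\|\mathbf H(\mathbf S)\|\le1$ from $|h_i|\le1$. The following example shows that this inference fails, and that a factor exponential in the depth, as in (14), cannot be avoided.

**Example.** Let $\mathbf S$ be the adjacency matrix of a single edge, so that $\lambda_1=1$ and $\lambda_2=-1$. For $0<\delta<1$, put $c=\sqrt{1-\delta^2}$ and $\mathbf u=c\mathbf v_1+\delta\mathbf v_2$. Take $K=1$, $\boldsymbol\Phi^{(0)}=\mathbf u\mathbf u^\top$ and $\boldsymbol\Phi^{(1)}=-c^2\mathbf v_2\mathbf v_2^\top$.

This filter is $\delta$-misaligned, with responses $h_1(a)=1$ and $h_2(a)=-c^2a$. They satisfy (10) with $C_L=1$ on $[-c^{-2},c^{-2}]$. This interval contains the corners and the rescaled eigenvalues, for which one can take $\beta_1\in\{0,c^{-2}\}$. In the basis $\mathbf v_1,\mathbf v_2$,

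$$
\mathbf H(\mathbf S)=\begin{pmatrix}c^2&c\delta\\c\delta&1\end{pmatrix}.
$$

Since $\det(\mathbf H(\mathbf S)-\mathbf I)=-c^2\delta^2<0$, there is an eigenvalue $\tau>1$. Its unit eigenvector $\mathbf x$ has $\mathbf v_2^\top\mathbf x\ne0$, because $\mathbf v_1$ is not an eigenvector of $\mathbf H(\mathbf S)$.

Now use this filter in every layer, with $F=1$, $\sigma(t)=t$ and $\mathbf E=\epsilon\mathbf I$. Then $\boldsymbol\Delta=2\epsilon c^2\mathbf v_2\mathbf v_2^\top$ and

$$
\mathbf x^\top\big(\boldsymbol\Psi(\mathbf x,\widetilde{\mathbf S})-\boldsymbol\Psi(\mathbf x,\mathbf S)\big)
=2c^2(\mathbf v_2^\top\mathbf x)^2\,L\,\tau^{L-1}\epsilon+\mathcal O(\epsilon^2).
$$

For large $L$, the coefficient of $\epsilon$ exceeds $LC_{\rm Edge}$. Thus the remainder $\mathcal O(\delta^2)$, which Theorem 2 removes for filters, cannot be removed from (15).

## V. Discussion

We proved the EdgeNet stability theorem in three steps: a choice of signs, a triangle inequality for the filter, and a telescoping sum over the layers. The first step is what shortens the proof. Once the hypothesis is read as the coefficient bound (11), there is no cancellation between powers of $\mathbf S$ to preserve. The linearization, the rescaled frequencies and the splitting of the triple sum in [1] are then unnecessary.

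The proof also bears on the trade-off between stability and representational capacity studied in [1]. General and ES filters obey the same first-order bound, so the gap between $C_{\rm ES}$ and $C_{\rm Edge}$ comes from the earlier method of estimation. The remaining price of generality in these bounds is the stronger hypothesis, which (11) makes explicit and easy to check.

Like [1], we assume a symmetric shift operator and parameter matrices with orthonormal eigenbases. We do not claim that the factor $\sqrt n$ or the powers of $\mu$ are optimal.

## Appendix A: Proof of Lemma 1 and Theorem 1

Inserting $\mathbf I=\sum_l\mathbf v_l\mathbf v_l^\top$ after each $\boldsymbol\Phi^{(k)}$ gives, for every matrix $\mathbf X$,

$$
\mathbf z_j^\top\mathbf H(\mathbf X)=\sum_l\mathbf v_l^\top p_{jl}(\mathbf X).
\tag{16}
$$

Hence $\mathbf z_j^\top\mathbf H(\mathbf S)\mathbf v_l=p_{jl}(\lambda_l)$, and (7) gives $\|\mathbf H(\mathbf S)\|\le\alpha$. For node varying filters, this entrywise formula appears in [4, Prop. 1].

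Fix $j,l$ and factor $p_{jl}(t)-p_{jl}(\lambda_l)=(t-\lambda_l)q(t)$. Since $\mathbf v_l^\top\mathbf S=\lambda_l\mathbf v_l^\top$, (3) gives

$$
\mathbf v_l^\top\big(p_{jl}(\widetilde{\mathbf S})-p_{jl}(\mathbf S)\big)
=\mathbf v_l^\top(\widetilde{\mathbf S}-\lambda_l\mathbf I)\,q(\widetilde{\mathbf S})
=\mathbf v_l^\top\mathbf E\,(\mathbf S+\lambda_l\mathbf I)\,q(\widetilde{\mathbf S}).
\tag{17}
$$

This is an exact, one-row form of the Daleckii–Krein divided difference formula [9, Ch. V].

The eigenvalues of the symmetric matrix $(\mathbf S+\lambda_l\mathbf I)q(\mathbf S)$ are $(\lambda_m+\lambda_l)\,p_{jl}[\lambda_m,\lambda_l]$, so its norm is at most $2A_{jl}C_L$. As $q(\widetilde{\mathbf S})=q(\mathbf S)+\mathcal O(\epsilon)$, the row (17) has norm at most $2A_{jl}C_L\epsilon+\mathcal O(\epsilon^2)$. Summing over $l$ in (16) and applying (6) proves Lemma 1.

For Theorem 1, take $\mathbf z_j=\mathbf u_j$. Then $p_{jl}=(\mathbf u_j^\top\mathbf v_l)\,h_j$ is $M_{jl}$-admissible, so the lemma applies with $\mathbf A=\mathbf M$ and $\alpha=\mu$. ∎

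## Appendix B: Proof of Lemma 2 and Theorem 2

**Choice of signs.** Fix $i$ and let $T_k=\phi_i^{(k)}a_1\cdots a_k$, with $T_0=\phi_i^{(0)}$. Since $T_k$ is a monomial of degree $k$,

$$
h_i(\mathbf a)=\sum_kT_k,\qquad\mathbf a\cdot\nabla h_i(\mathbf a)=\sum_kk\,T_k.
$$

Choose $a_1,\dots,a_K\in\{-\rho,\rho\}$ in turn, so that every $T_k$ is nonnegative if $T_0\ge0$ and nonpositive otherwise. Neither sum then has any cancellation, and (10) at $(\mathbf a,\mathbf a)$ is exactly (11). This proves Lemma 2.

**Filter difference.** Put $\eta=2\epsilon(1+2\epsilon)^{K-1}$. By (3), $\|\widetilde{\mathbf S}-\mathbf S\|\le2\epsilon\rho$ and $\|\widetilde{\mathbf S}\|\le(1+2\epsilon)\rho$. For $k\le K$, telescoping gives the usual power bound (cf. [6], [7]):

$$
\|\widetilde{\mathbf S}^k-\mathbf S^k\|
=\Big\|\sum_{r=0}^{k-1}\widetilde{\mathbf S}^r(\widetilde{\mathbf S}-\mathbf S)\mathbf S^{k-1-r}\Big\|
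\le k\rho^k\eta.
$$

By (1) and (4), $\|\mathbf v_j^\top\boldsymbol\Phi^{(k)}\|\le\sum_iM_{ji}|\phi_i^{(k)}|$. Together with (11), this yields

$$
\|\mathbf v_j^\top\boldsymbol\Delta\|
\le\sum_k\|\mathbf v_j^\top\boldsymbol\Phi^{(k)}\|\,\|\widetilde{\mathbf S}^k-\mathbf S^k\|
\le\eta\sum_iM_{ji}\sum_kk|\phi_i^{(k)}|\rho^k
\le\eta\,\mu\,C_L.
$$

Now (6) gives $\|\boldsymbol\Delta\|\le\sqrt n\,\eta\,\mu\,C_L=D_\epsilon$.

**Filter norm.** Likewise, (1), (4) and (11) give

$$
|\mathbf v_j^\top\mathbf H(\mathbf S)\mathbf v_l|
\le\sum_iM_{ji}M_{il}\sum_k|\phi_i^{(k)}|\rho^k
\le[\mathbf M^2]_{jl}.
$$

By (7), $\|\mathbf H(\mathbf S)\|\le\mu^2$. ∎

## Appendix C: Proof of Theorem 3

We use the standard layer-by-layer comparison of [1], [3], [7], keeping track of the filter norm. Suppose that every filter has $\|\mathbf H(\mathbf S)\|\le B$ and $\|\boldsymbol\Delta\|\le D$. Measure a collection of features by the largest of their norms. By Assumption 1, layer $\ell$ on either graph fixes zero and is $F_{\ell-1}(B+D)$-Lipschitz. On a common input, its two versions differ by at most $F_{\ell-1}D$ times the norm of that input.

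Replace $\mathbf S$ by $\widetilde{\mathbf S}$ one layer at a time. Each of the $L$ replacements changes the output by at most $F_0\cdots F_{L-1}(B+D)^{L-1}D\|\mathbf x\|$. Therefore

$$
\|\boldsymbol\Psi(\mathbf x,\widetilde{\mathbf S})-\boldsymbol\Psi(\mathbf x,\mathbf S)\|
\le LF^{L-1}(B+D)^{L-1}D\,\|\mathbf x\|.
$$

With (12), this is (14).

In each of (8), (12) and (13) we may take $B=1+\mathcal O(\delta)$ and $D=C\epsilon+\mathcal O(\delta^2\epsilon)+\mathcal O(\epsilon^2)$, where $C$ is the relevant constant in (5). Then

$$
(B+D)^{L-1}D=C\epsilon+\mathcal O(\delta\epsilon)+\mathcal O(\epsilon^2).
$$

Since $2\delta\epsilon\le\delta^2+\epsilon^2$, this gives (15) in every case. ∎

## Appendix D: Proof of Proposition 1

Fix $(i,j,l)$ and put $g(t)=h_i(t\boldsymbol\beta)$. The response $h_i$ is affine in each variable, so changing one variable at a time gives

$$h_i(\mathbf a)-h_i(\mathbf b)=(\mathbf a-\mathbf b)\cdot\nabla_Lh_i(\mathbf a,\mathbf b).$$

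Hence $g[s,t]=\boldsymbol\beta\cdot\nabla_Lh_i(s\boldsymbol\beta,t\boldsymbol\beta)$, also for $s=t$ by continuity. The hypothesis thus says that $g$ is $1$-admissible. By (4), the polynomial $\sum_kw_k\phi_i^{(k)}t^k=w_0\,g(t)$ is then $M_{ji}M_{il}$-admissible.

The sum of these polynomials over $i$ is the polynomial $p_{jl}$ of Lemma 1 for $\mathbf z_j=\mathbf v_j$, which is therefore $[\mathbf M^2]_{jl}$-admissible. Lemma 1 with $\mathbf A=\mathbf M^2$ and $\alpha=\mu^2\le1+2n\delta+n^2\delta^2$ gives (13). ∎
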